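# How Many Samples Can a Mask Block? Recovery and Failure of Two-Mask Convex Phase Retrieval for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jaganathan, Eldar and Hassibi proved that a semidefinite program recovers almost every signal of length $n$ from $4n$ Fourier magnitudes, taken with an open mask and a mask that blocks the first sample. When the first $t$ samples are blocked, they observed an unexplained phase transition near $t=n/2$. We study this program for noiseless measurements of i.i.d. complex Gaussian signals as $n\to\infty$. With probability tending to one, it succeeds if $t\le cn$, where $c>0$ is an absolute constant, and fails if $t\ge 2n/3$. We do not determine the critical fraction. Success persists, with $c$ depending on the distribution, if the $t$ zeros of the mask are replaced by i.i.d. entries that have finite variance and almost surely differ from $1$. We also let the first mask attenuate the blocked segment, and we determine up to an absolute factor the attenuation needed when a fixed fraction $\delta\le 1/10$ of the signal is left open. Two masks whose levels do not depend on $n$ then recover a Gaussian signal, with probability tending to one, from $(2+2\delta+o(1))n$ magnitudes. The constant $2$ is optimal.**

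***Index Terms*—phase retrieval, masks, semidefinite programming, phase transition, random polynomials, winding number**

## I. Introduction

A detector in the far field records the magnitude of the Fourier transform of an object and loses its phase. In one dimension these data do not determine the object. A standard remedy is to repeat the measurement through several masks and to reconstruct by the semidefinite relaxation known as PhaseLift [2]. Guarantees for this approach are of two kinds.

*(i) Random masks*: For suitable distributions, the number of masks known to suffice has fallen from $O(\log^4 n)$ [3] to $O(\log^2 n)$ [4], and recently to $O(\log n)$ [5].

*(ii) Specific masks*: Jaganathan, Eldar and Hassibi [1] recover almost all signals from $4n$ magnitudes, using an open mask and a mask that blocks one sample. Jaganathan and Hassibi [6] allow a long blocked segment at the price of a third mask, again with $4n$ magnitudes. Their setup is that of vectorial phase retrieval [7]. Huang, Eldar and Sidiropoulos [8] need only $2n$ magnitudes, but they add an impulse as large as the $\ell_1$ norm of the signal.

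Two experiments in [1] ask how far the two-mask theorem extends. In the first, the second mask blocks $t$ samples, and Gaussian signals are recovered until $t$ is about $n/2$. The analysis of this transition was left open. In the second, the $t$ zeros are replaced by random values, and recovery is no longer reliable for $t>1$. This was taken as evidence that only special pairs of masks work. We know of no earlier analysis of either experiment.

We treat both, for noiseless measurements of complex Gaussian signals and with probability tending to one as $n\to\infty$:

- A positive fraction of the signal can be blocked, but two thirds of it cannot.
- Random entries of finite variance, almost surely different from $1$, can also occupy a positive fraction of the mask.
- If the first mask attenuates the blocked segment by a suitable constant, any fixed fraction below one can be blocked. The number of magnitudes per sample then drops from $4$ to any constant above $2$.

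The last count is asymptotically optimal, because $2n-1$ intensity measurements identify only a null set of signals [9].

Section II formulates the program and reduces uniqueness to a scalar inequality on the unit circle. Section III states the recovery and failure theorems. Section IV compares them with the experiments of [1], and Section V concludes. All proofs are in the Appendix.

## II. Convex Formulation and a Scalar Criterion

Let $\mathbf x=(x_0,\dots,x_{n-1})^T\in\mathbb C^n$, $1\le t\le n-1$ and $s=n-t$. A *$t$-pair* consists of two distinct masks $\alpha,\beta\in\mathbb C^n$ such that $\alpha$ has no zero entry and $\alpha_j=\beta_j=1$ for $j\ge t$. The pair is *blocking* if $\beta_j=0$ for all $j<t$. With $z=e^{i\theta}$, put

$$F=\sum_j\alpha_jx_jz^j,\qquad G=\sum_j\beta_jx_jz^j,\qquad f=F\overline G .$$

Thus $F=V+P_1$ and $G=V+P_2$, where $V=\sum_{j\ge t}x_jz^j$ and $P_1,P_2$ have degree less than $t$.

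For a matrix $\mathbf X$, write $[\mathbf X]_{\alpha\beta}=\sum_{j,k}\alpha_j\overline{\beta_k}X_{jk}z^{j-k}$. Program (5) of [1] is

$$\begin{aligned}&\text{find}&&\mathbf X\succcurlyeq0\\&\text{subject to}&&[\mathbf X]_{\alpha\alpha}=|F|^2,\quad[\mathbf X]_{\beta\beta}=|G|^2\quad\text{on }|z|=1.\end{aligned}\tag{1}$$

We say that (1) *recovers* $\mathbf x$ if $\mathbf x\mathbf x^\star$ is its only feasible point, and that it *fails* otherwise. For a blocking pair, the two constraints equate trigonometric polynomials of degrees $n-1$ and $s-1$. They therefore amount to $2n+2s$ Fourier magnitudes.

Call $\mathbf x$ *regular* if $x_{n-1}\ne0$ and the polynomials $F,G$ are coprime and have no zeros on the unit circle. Almost every signal is regular. Indeed, for almost every choice of $x_0,\dots,x_{n-2}$ we have $F(0)\neq0$ and $P_1\ne P_2$. A common zero of $F$ and $G$ is then a nonzero root of $P_1-P_2$, which excludes finitely many values of $x_{n-1}$. Zeros on the circle exclude two smooth curves of values.

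Let $\mathcal Q$ be the complex span of $z,\dots,z^{t-1}$ for a blocking pair, and of $z^{-(t-1)},\dots,z^{t-1}$ for any other $t$-pair.

**Theorem II.1.** *Consider a $t$-pair and a regular signal $\mathbf x$. If $q=0$ is the only $q\in\mathcal Q$ with*

$$|q|^2\le 2\operatorname{Re}(qf)\quad\text{on }|z|=1,\tag{2}$$

*then (1) recovers $\mathbf x$. For a blocking pair, the converse also holds.*

When one sample is blocked, $\mathcal Q=\{0\}$, and almost all signals are recovered, as in [1].

This is no longer true when $\alpha$ is the open mask and $t\ge2$ samples are blocked. The signal with $F=z^{t-1}+z^t/2$ has $zf=1/2+z/4$, so $q=z/4$ satisfies (2) for all nearby signals. Guarantees for $t\ge2$ must therefore allow a positive probability of failure.

## III. Recovery and Failure for Gaussian Signals

From now on the $x_j$ are independent standard circular complex Gaussians. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The length $t$ may depend on $n$.

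**Theorem III.1.** *Let $d$ be a complex random variable with $\mathbb E|d|^2<\infty$ and $\mathbb P(d=1)=0$. Let $\alpha$ be the all-ones mask. Let $\beta_0,\dots,\beta_{t-1}$ be i.i.d. copies of $d$, independent of $\mathbf x$, and let $\beta_j=1$ for $j\ge t$. There is a $c>0$, depending only on the law of $d$, such that (1) recovers $\mathbf x$ w.h.p. whenever $1\le t\le cn$.*

The choice $d=0$ gives the masks $\mathbf D_1,\mathbf D_8$ of [1]. For these masks the theorem cannot be extended to $t=2n/3$.

**Theorem III.2.** *For the blocking pair with $\alpha$ the all-ones mask, (1) fails w.h.p. whenever $2n/3\le t\le n-1$.*

This failure is caused by the relaxation. The measurements still determine $\mathbf x$ almost surely, up to a global phase (Appendix G).

Next, for $\varepsilon>0$, consider the blocking pair

$$\alpha_j=\begin{cases}\varepsilon&j<t\\1&j\ge t,\end{cases}\qquad\beta_j=\begin{cases}0&j<t\\1&j\ge t.\end{cases}\tag{3}$$

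Fix $\varepsilon$, let $t/n\to\tau\in(0,1)$, and put

$$\delta=1-\tau,\qquad p=\frac{\varepsilon^2\tau}{\varepsilon^2\tau+\delta},\qquad\Lambda=\frac{p\,\tau^2}{\delta^2}.$$

Here $p$ is the share of the energy in the first measurement that comes from the blocked segment. Up to absolute constants, the single number $\Lambda$ decides the outcome.

**Theorem III.3.** *There is an absolute constant $c_0>0$ such that the following hold for the masks (3), for all fixed $\varepsilon>0$ and $\tau\in(0,1)$.*

*(i) If $\Lambda\le c_0$, or if $p>2\tau$, then (1) recovers $\mathbf x$ w.h.p.*

*(ii) If $\Lambda\ge5$, then (1) fails w.h.p.*

The condition $p>2\tau$ gives explicit examples. With $\varepsilon=2$ it covers every $\tau<1/3$, and with $\varepsilon$ large it covers any given $\tau<1/2$. Small $\varepsilon$ goes further.

**Corollary III.4.** *Fix $0<\delta\le1/10$ and $\varepsilon>0$, and let $s/n\to\delta$. With the masks (3), program (1) uses $(2+2\delta+o(1))n$ Fourier magnitudes. It recovers $\mathbf x$ w.h.p. if $\varepsilon\le\sqrt{c_0}\,\delta^{3/2}$, and it fails w.h.p. if $\varepsilon\ge3\,\delta^{3/2}$.*

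The proofs share one idea. Inequality (2) forces the phase of $q$ to follow that of $\overline f$ to within $\pi/2$. If the phase of $f$ varies little, a polynomial of low degree can do this. However, when $F$ and $G$ pass close to the origin on opposite sides, the phase of $f$ makes a rapid, nearly complete turn. A polynomial can follow only a number of such turns proportional to its number of zeros. In Theorem III.1 the number of turns is at least of order $\sqrt{tn}$, while $q$ has $O(t)$ zeros.

## IV. Comparison with the Numerical Experiments

We report no new simulations. Those of [1] use $n=32$ and $n=64$, and do not specify whether the Gaussian entries are real or complex.

For complex signals, Theorems III.1 and III.2 prove that the passage from success to failure occurs at a number of blocked samples proportional to $n$. This is consistent with the reported value of about $n/2$. We do not prove that there is a single critical fraction, or that it equals $1/2$. The constants $c$ and $c_0$ given by our proofs are small.

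Theorem III.1 also shows that the failure seen with random entries disappears as $n$ grows. Under its assumptions on $d$, the probability of recovery tends to one for every fixed $t$.

## V. Conclusion

For blocking masks and regular signals, exactness of the two-mask relaxation is equivalent to a scalar condition on the unit circle. For noiseless complex Gaussian signals, this condition shows that the design of [1] extends from one blocked sample to linearly many, but not to $2n/3$. A constant attenuation in the first mask brings the sampling ratio arbitrarily close to the optimal value $2$. The exact location of the transition and the sensitivity to noise remain open.

## VI. Appendix

Norms $\|\cdot\|_r$ on the circle refer to $d\theta/2\pi$. Integrals in $\theta$ are over $[0,2\pi]$ unless stated otherwise.

### A. Proof of Theorem II.1

Let $\mathbf X$ be feasible and put $\mathbf E=\mathbf X-\mathbf x\mathbf x^\star$. Since $[\mathbf E]_{\alpha\alpha}=[\mathbf E]_{\beta\beta}=0$,

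$$[\mathbf E]_{\alpha\beta}=\sum_{j,k}\alpha_j\overline{(\beta_k-\alpha_k)}E_{jk}z^{j-k}=\sum_{j,k}(\alpha_j-\beta_j)\overline{\beta_k}E_{jk}z^{j-k}.$$

Only $k<t$ contributes to the first sum, so its frequencies are at least $-(t-1)$. Only $j<t$ contributes to the second, so its frequencies are at most $t-1$, and at most $-1$ for a blocking pair. Hence $[\mathbf X]_{\alpha\beta}=f-\overline q$ for some $q\in\mathcal Q$.

Write $\mathbf X=\sum_r\mathbf h_r\mathbf h_r^\star$, and let $F_r,G_r$ be the two masked polynomials of $\mathbf h_r$. Then

$$\sum_r|F_r|^2=|F|^2,\qquad\sum_r|G_r|^2=|G|^2,\qquad\sum_rF_r\overline{G_r}=f-\overline q .$$

The Cauchy–Schwarz inequality gives $|f-\overline q|\le|f|$, which is (2).

If this forces $q=0$, expanding the square gives $\sum_r|GF_r-FG_r|^2=0$. We finish with the coprimality argument of [6], [7]. The polynomial $F$ divides each $F_r$, and $\deg F=n-1$, so each $\mathbf h_r$ is a multiple of $\mathbf x$. The first constraint then gives $\mathbf X=\mathbf x\mathbf x^\star$.

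For the converse, let the pair be blocking, so that $G=V$, and let $0\ne q\in\mathcal Q$ satisfy (2). Define

$$\mathbf M=\begin{bmatrix}|P_1|^2+2\operatorname{Re}q&z^t(P_1\overline V-\overline q)\\z^{-t}(\overline{P_1}V-q)&|V|^2\end{bmatrix}.$$

On the circle, $|V|^2>0$ and $\det\mathbf M=2\operatorname{Re}(qf)-|q|^2\ge0$, so $\mathbf M\succcurlyeq0$. The frequencies in the first row are at most $t-1$, and those in the second row are at most $s-1$.

The matrix Fejér–Riesz theorem [10] states that a matrix trigonometric polynomial that is positive definite on the circle equals $\mathbf H\mathbf H^\star$, where $\mathbf H$ is a matrix polynomial invertible on the closed unit disk. Apply it to $\mathbf M+\gamma\mathbf I$ with $\gamma>0$. We have $\mathbf H=(\mathbf M+\gamma\mathbf I)(\mathbf H^\star)^{-1}$, and $(\mathbf H^\star)^{-1}$ has no positive frequencies. So the two rows of $\mathbf H$ have degrees at most $t-1$ and $s-1$. The coefficients stay bounded as $\gamma\to0$, and a subsequential limit gives $\mathbf M=\mathbf H\mathbf H^\star$ with the same degree bounds.

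For $r=1,2$, choose $\mathbf h_r$ so that $F_r=H_{1r}+z^tH_{2r}$. Then $G_r=z^tH_{2r}$, and

$$\sum_r|F_r|^2=M_{11}+M_{22}+2\operatorname{Re}(z^{-t}M_{12})=|F|^2,\qquad\sum_r|G_r|^2=|V|^2 .$$

Thus $\mathbf X=\sum_r\mathbf h_r\mathbf h_r^\star$ is feasible. It differs from $\mathbf x\mathbf x^\star$ because $[\mathbf X]_{\alpha\beta}=f-\overline q\neq f$. ∎

### B. Deterministic Tests for Recovery and Failure

For a regular signal, let $W$ be the winding number of $f$ about the origin. A *loop* is an arc of length at most $1/t$ over which a continuous argument of $f$ has a net decrease of at least $5\pi/3$. Let $N$ be the largest number of loops with disjoint interiors.

**Lemma 1.** *For any $t$-pair, (1) recovers a regular signal if $N\ge4t$. For a blocking pair, it also does so if $N>2|W|$ or if $W\le-t$.*

*Proof:* Suppose that $0\ne q\in\mathcal Q$ satisfies (2). Write $q=z^kQ$, where $k=1$ for a blocking pair and $k=-(t-1)$ otherwise. Then $Q$ is a polynomial of degree $D\le t-1-k$.

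The principal argument $\vartheta$ of $qf$ lies in $[-\pi/2,\pi/2]$. It is smooth except at zeros of $Q$ on the circle, where it jumps by at most $\pi$ in absolute value. Each zero $a$ of $Q$ contributes

$$\frac{d}{d\theta}\arg(z-a)=\frac12+\frac{1-|a|^2}{2|z-a|^2}$$

to its derivative. The last term vanishes if $|a|=1$, and otherwise has constant sign and integral $\pm\pi$. Collecting these terms and the jumps by sign gives

$$d\vartheta=d\arg f+(k+D/2)\,d\theta+d\nu_+-d\nu_-,$$

where $\nu_\pm$ are positive measures whose masses satisfy $m_++m_-\le\pi D$.

Integrating over the circle gives $m_--m_+=2\pi(W+k)+\pi D$. Therefore

$$0\le m_+/\pi\le-W-k\le D.$$

Over the interior of a loop, $\vartheta$ decreases by at most $\pi$. The term $(k+D/2)\,d\theta$ contributes at most $1/2$, since $k+D/2\le t/2$. So this interior has $\nu_+$-mass at least $5\pi/3-\pi-1/2>\pi/2$. Consequently

$$0\le N\le2(-W-k)\le2(t-1-k).$$

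Each hypothesis of the lemma contradicts this, and Theorem II.1 applies. ∎

**Lemma 2.** *Consider a blocking pair and a regular signal, and let $\varphi=\arg f+t\theta/2$. If $\int|\varphi'|\,d\theta<\pi t$, then (1) fails.*

*Proof:* We average a count of zeros over directions, as in integral geometry [11]. For $\gamma\in[0,\pi)$, put

$$g_\gamma=\operatorname{Re}(e^{i\gamma+it\theta/2}f)=|f|\cos(\varphi+\gamma).$$

By change of variables, the number of zeros of $g_\gamma$ in $[0,2\pi)$ has average $\pi^{-1}\int|\varphi'|\,d\theta<t$. For almost every $\gamma$ the zeros are simple. Choose $\gamma$ with simple zeros $\theta_1,\dots,\theta_m$, where $m<t$. Since $g_\gamma(\theta+2\pi)=(-1)^tg_\gamma(\theta)$, we have $m\equiv t\pmod 2$, so $m\le t-2$.

Let $a(\theta)=\pm\prod_l\sin((\theta-\theta_l)/2)$. The quotient $g_\gamma/a$ extends to a continuous periodic function without zeros. With the right sign, it is at least some $\rho>0$.

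Put $q=2\rho\,e^{i\gamma+it\theta/2}a$. Its frequencies are integers between $(t-m)/2\ge1$ and $(t+m)/2\le t-1$, and

$$2\operatorname{Re}(qf)=4\rho\,a\,g_\gamma\ge4\rho^2a^2=|q|^2 .$$

The converse part of Theorem II.1 applies. ∎

### C. Counting Loops

Consider a block of $m$ consecutive frequencies with center $\omega$. For fixed $r\ge0$, summation by parts gives

$$m^{-r-1}\sum_j(j-\omega)^re^{ij\Delta}=O\!\left(\frac1{m|\sin(\Delta/2)|}\right).\tag{4}$$

Thus a Gaussian polynomial on this block and its normalized derivatives decorrelate at distinct points as $m\to\infty$.

**Lemma 3.** *Let $\xi^{(n)}(\theta)$ be circular Gaussian processes in $\mathbb C^r$ that are standard at each $\theta$. Suppose their cross-covariances tend to zero for almost every pair of points. If $\Phi_n\to\Phi$ in $L^1$ of the standard Gaussian measure, then $\frac1{2\pi}\int\Phi_n(\xi^{(n)}(\theta))\,d\theta\to\mathbb E\Phi$ in probability.*

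*Proof:* For a fixed bounded continuous function, the variance of the average tends to zero by dominated convergence. Changing the function changes the average, in mean, by at most the $L^1$ distance between the two functions. Bounded continuous functions are dense in $L^1$. ∎

**Lemma 4.** *For every $A\ge1$ there is a $c_A>0$ with the following property. Let $t$, $\eta>0$ and the polynomials $P_1,P_2$ of degree less than $t$ be deterministic functions of $n$. Suppose that $\liminf s/n>0$, that $\liminf s\eta^2>0$, and that for large $n$*

$$\|P_1\|_2,\ \|P_2\|_2\le A\eta\sqrt s,\qquad\|P_1-P_2\|_1\ge4\eta\sqrt s,\qquad\eta\le c_As/n .$$

*Then $f=(V+P_1)\overline{(V+P_2)}$ has $N\ge c_As\eta$ w.h.p.*

*Proof:* In this proof $c,C>0$ depend only on $A$. Put

$$\omega=t+\frac{s-1}2,\qquad\sigma^2=\frac{s^2-1}{12},\qquad L=\Big(\frac{s}{n\eta}\Big)^{1/4}.$$

Taking $c_A$ small makes $L$ as large as we wish. Note that $\eta\le L^{-4}$.

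Let $v,u_1,u_2$ be $V,P_1,P_2$ multiplied by $s^{-1/2}e^{-i\omega\theta}$, and let $u=u_1-u_2$. At each point, $(v,v'/\sigma)$ is a standard Gaussian vector in $\mathbb C^2$.

Divide $[0,2\pi]$ into $K=\lfloor\pi\sigma/(L\eta)\rfloor$ equal arcs $I_k$, with midpoints $\theta_k$. We have $K\ge nL^3/2$, so the arcs are shorter than $1/t$. On $I_k$ we use the coordinate $y=\sigma(\theta-\theta_k)\in[-\lambda,\lambda]$, where $\lambda=\pi\sigma/K$ satisfies $L\eta\le\lambda\le2L\eta\le1$.

*Step 1: Arcs on which $u_1,u_2$ are separated and nearly constant.* Since $\|u\|_1\ge4\eta$ and $\|u\|_2\le2A\eta$, Cauchy–Schwarz shows that $|u|\ge2\eta$ on at least a fraction $A^{-2}$ of the circle. By Markov's inequality, $|u_1|^2+|u_2|^2>4A^4\eta^2$ on at most a fraction $A^{-2}/2$. So at least $K/(2A^2)$ arcs contain a point where $|u|\ge2\eta$ and $|u_1|,|u_2|\le2A^2\eta$.

The frequencies of $u_1,u_2$ have modulus at most $n$, so $\int(|u_1'|+|u_2'|)\,d\theta\le4\pi An\eta$. At most $40\pi An$ arcs carry more than $\eta/10$ of this integral. For large $L$ there are therefore at least $K/(4A^2)$ *good* arcs, on which

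$$|u|\ge1.9\eta,\qquad|u_1|,|u_2|\le3A^2\eta\le1,\qquad|u-u(\theta_k)|,\ |u_2-u_2(\theta_k)|\le\eta/10.\tag{5}$$

*Step 2: Passes near the origin.* For a good arc, put

$$a_k=v(\theta_k)+u_2(\theta_k),\qquad b_k=v'(\theta_k)/\sigma,\qquad e_k=u(\theta_k)/|u(\theta_k)|.$$

Let $\mathcal E_k$ be the event

$$|e_k/b_k-i|\le\tfrac1{10},\qquad|\operatorname{Re}(a_k/b_k)|\le\lambda/2,\qquad-\eta\le\operatorname{Im}(a_k/b_k)\le-\eta/2 .$$

It confines $(v(\theta_k),b_k)$ to a subset of a fixed ball, of volume comparable to $\lambda\eta$. The number $Z$ of these events that occur thus has mean $\mu\ge cK\lambda\eta\ge cs\eta$.

Fix a large $R$. If $\theta_k$ and $\theta_l$ are at circular distance at least $R/s$, the cross-covariances are $O(1/R)$ by (4). On the fixed balls, the joint density is then within a factor $1+O(1/R)$ of the product density. Hence

$$\mathbb P(\mathcal E_k\cap\mathcal E_l)\le(1+C/R)\,\mathbb P(\mathcal E_k)\,\mathbb P(\mathcal E_l).$$

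For each $k$ there are at most $CR/\lambda$ closer indices $l$. It follows that

$$\frac{\operatorname{Var}Z}{\mu^2}\le\frac CR+\frac{CR}{\lambda\mu}.$$

Moreover,

$$\lambda\mu\ge cLs\eta^2=c\,(s/n)^{1/4}s^{1/8}(s\eta^2)^{7/8}\to\infty.$$

Letting $n\to\infty$ and then $R\to\infty$ shows that $Z\ge\mu/2$ w.h.p.

*Step 3: Few arcs are curved.* Call $I_k$ *curved* if $|v-v(\theta_k)-v'(\theta_k)y/\sigma|>\eta/10$ somewhere on it. By Taylor's formula and Hölder's inequality, this remainder is at most

$$\lambda(2\lambda)^{3/4}\Big(\int_{-\lambda}^{\lambda}|v''/\sigma^2|^4\,dy\Big)^{1/4}.$$

The Gaussian $v''/\sigma^2$ has variance tending to $9/5$. By Lemma 3, the sum of these integrals over all arcs is at most $Cs$ w.h.p. The number of curved arcs is then at most

$$Cs\lambda^7/\eta^4\le CsL^7\eta^3\le Cs\eta/L,$$

which is less than $\mu/4$ for large $L$. So w.h.p. at least $\mu/4$ good arcs satisfy $\mathcal E_k$ and are not curved.

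*Step 4: Each such arc is a loop.* Put $Y_j=(v+u_j)/b_k$ for $j=1,2$. Then $f$ is a positive multiple of $Y_1\overline{Y_2}$. By (5) and $|1/b_k|\le1.1$, throughout the arc

$$|Y_2-y-a_k/b_k|\le0.22\eta,\qquad\operatorname{Im}(Y_1-Y_2)\ge0.9\cdot1.9\eta-0.11\eta=1.6\eta .$$

Thus $-1.22\eta\le\operatorname{Im}Y_2<0<\operatorname{Im}Y_1$. The difference of principal arguments $\psi=\arg Y_1-\arg Y_2$ is therefore a continuous argument of $f$ with values in $(0,2\pi)$.

At $y=\pm\lambda$ we have $\pm\operatorname{Re}Y_2\ge\lambda/4$. At both ends, then, $|Y_1/Y_2-1|\le27A^2/L\le1/2$, so $\psi$ is within $\pi/6$ of $0$ or $2\pi$.

At the left end, $\arg Y_2<-\pi/2$ gives $\psi>\pi/2$, and hence $\psi\ge11\pi/6$. At the right end, $\arg Y_2>-\pi/2$ gives $\psi<3\pi/2$, and hence $\psi\le\pi/6$. So the arc is a loop.

We conclude that $N\ge\mu/4\ge cs\eta$ w.h.p. It remains to take $c_A\le c$. ∎

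### D. Proof of Theorem III.1

The masks form a $t$-pair and $\mathbf x$ is regular, almost surely. We condition on $P_1,P_2$, which are independent of $V$. By passing to subsequences, we may assume that $t$ is constant or that $t\to\infty$.

*Constant $t$.* Here $P_1\ne P_2$ are fixed polynomials. Lemma 4 applies with $\eta=\|P_1-P_2\|_1/(4\sqrt s)$ and some $A$ depending on them. It gives $N\to\infty$ in probability. Lemma 1 and dominated convergence over $P_1,P_2$ finish this case.

*The case $t\to\infty$.* Put $m^2=\mathbb E|1-d|^2>0$. By the law of large numbers, $\|P_1\|_2^2/t\to1$ and $\|P_2\|_2^2/t\to\mathbb E|d|^2$.

Given the masks, $\|P_1-P_2\|_1$ has mean $\frac{\sqrt\pi}2\big(\sum_{j<t}|1-\beta_j|^2\big)^{1/2}$. It is a Lipschitz function of $\mathbf x$ with constant $\max_j|1-\beta_j|$. This constant is $o(\sqrt t)$ in probability, because $\mathbb E|d|^2<\infty$. Gaussian concentration therefore gives

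$$\|P_1-P_2\|_1/\sqrt t\to m\sqrt\pi/2>4m/5\quad\text{in probability}.$$

So the norm hypotheses of Lemma 4 hold w.h.p. with

$$\eta=\frac m5\sqrt{t/s},\qquad A=\frac6m\max\{1,(\mathbb E|d|^2)^{1/2}\}.$$

If $t\le cn$ with $c$ small enough, then $s\ge n/2$, $\eta\le c_As/n$, and $c_As\eta=c_Am\sqrt{ts}/5\ge4t$.

Lemma 4 holds for every admissible sequence $P_1,P_2$, and hence uniformly over them. Thus $N\ge4t$ w.h.p., and Lemma 1 applies. ∎

### E. The Mean and the Variation of the Phase

In the setting of Theorem III.3, define

$$\kappa=\tau^2p+\delta^2(1-p),\qquad J=\int_0^{\pi/2}\sqrt{\kappa\cos^2\gamma+\delta^2\sin^2\gamma}\;d\gamma-\sqrt\kappa .$$

**Lemma 5.** *For the masks (3), $W/n\to-p/2$ in probability. Moreover, (1) fails w.h.p. if*

$$\sqrt{3\tau^2+\delta^2-2p(\tau^2-\delta^2)}+\sqrt p\,J<\sqrt3\,\tau.\tag{6}$$

*Proof:* With $\omega=t+(s-1)/2$, normalize the four sums

$$\sum_{j<t}x_jz^j,\qquad\sum_{j\ge t}x_jz^j,\qquad\sum_{j<t}\Big(j-\frac{t-1}2\Big)x_jz^j,\qquad\sum_{j\ge t}(j-\omega)x_jz^j$$

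to unit variance, and call them $\xi_1,\dots,\xi_4$. They are independent at each $\theta$.

We have $\varphi'=t/2+\operatorname{Re}(zF'/F)-\operatorname{Re}(zV'/V)$, and the centers of the two blocks differ by $n/2$. Substitution gives $\varphi'/n=\Phi_n(\xi)$, where $\Phi_n$ converges almost everywhere to

$$\Phi=\frac\tau2-\frac12\operatorname{Re}\frac{\zeta_1}\zeta+\frac1{\sqrt{12}}\operatorname{Re}\frac{\tau\sqrt p\,\xi_3-\delta\sqrt{1-p}\,(\zeta_1/\zeta_2)\,\xi_4}{\zeta}.\tag{7}$$

Here $\zeta_1=\sqrt p\,\xi_1$, $\zeta_2=\sqrt{1-p}\,\xi_2$ and $\zeta=\zeta_1+\zeta_2$.

Each of $zF'/(nF)$ and $zV'/(nV)$ is a Gaussian of bounded variance divided by a standard complex Gaussian. By Hölder's inequality these ratios are bounded in $L^{3/2}$, so $\Phi_n\to\Phi$ in $L^1$.

Since $\mathbb E[\zeta_1\mid\zeta]=p\zeta$, we have $\mathbb E\Phi=(\tau-p)/2$. Lemma 3 now gives

$$\frac Wn\to-\frac p2,\qquad\frac1{2\pi n}\int|\varphi'|\,d\theta\to\mathbb E|\Phi|.$$

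By Lemma 2, it suffices to show that $\sqrt{12}\,\mathbb E|\Phi|$ is at most the left side of (6).

If $\xi,\zeta$ are independent standard complex Gaussians, then $\operatorname{Re}(\xi/\zeta)$ has density $\frac12(1+y^2)^{-3/2}$. Integration gives, for real $a,b$,

$$\mathbb E\Big|\operatorname{Re}\frac{a\zeta+b\xi}{\zeta}\Big|=\sqrt{a^2+b^2}.\tag{8}$$

Let $\Phi_0$ be (7) with the factor $-\zeta_1/\zeta_2$ replaced by $1$. Then $\Phi_0=\operatorname{Re}(T/\zeta)$, where

$$T=\frac{\tau\zeta_2-\delta\zeta_1}2+\frac{\tau\sqrt p\,\xi_3+\delta\sqrt{1-p}\,\xi_4}{\sqrt{12}}.$$

The covariance of $T$ and $\zeta$ is real. By (8),

$$12(\mathbb E|\Phi_0|)^2=12\,\mathbb E|T|^2=3\tau^2(1-p)+3\delta^2p+\kappa=3\tau^2+\delta^2-2p(\tau^2-\delta^2).$$

This accounts for the first term of (6).

To compare $\Phi$ with $\Phi_0$, write $|\xi_1|^2=R^2(1-b)$ and $|\xi_2|^2=R^2b$. The variables $R$, $b$ and the relative phase of $\xi_1,\xi_2$ are independent. The last two are uniform, and $\mathbb ER^{-1}=\sqrt\pi/2$.

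Given $\xi_1,\xi_2$, the variables $\Phi$ and $\Phi_0$ are real Gaussians with the same mean. Their variances are $S/(24|\zeta|^2)$ and $\kappa/(24|\zeta|^2)$, where $S=\kappa+\delta^2(p-b)/b$. The mean absolute value of a real Gaussian increases with its standard deviation, with slope at most $\sqrt{2/\pi}$. Hence

$$\sqrt{12}\,(\mathbb E|\Phi|-\mathbb E|\Phi_0|)\le\frac1{\sqrt\pi}\,\mathbb E\,\frac{(\sqrt S-\sqrt\kappa)_+}{|\zeta|}.$$

Only $b<p$ contributes. For such $b$, the average of $|\zeta|^{-2}$ over the relative phase equals

$$\frac1{|\zeta_1|^2-|\zeta_2|^2}=\frac1{R^2(p-b)}.$$

Applying Cauchy–Schwarz to the phase average, we obtain

$$\sqrt{12}\,(\mathbb E|\Phi|-\mathbb E|\Phi_0|)\le\frac12\int_0^p\left(\sqrt{\frac\kappa{p-b}+\frac{\delta^2}b}-\sqrt{\frac\kappa{p-b}}\right)db=\sqrt p\,J.$$

The last step is the substitution $b=p\cos^2\gamma$. ∎

### F. Proofs of Theorems III.2 and III.3 and Corollary III.4

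*Theorem III.2.* By passing to subsequences, assume $t/n\to\tau\in[2/3,1]$.

Suppose first that $\tau<1$. Since $\varepsilon=1$, we have $p=\tau$, and the first term of (6) equals $1$. Also

$$\kappa=1-3\tau\delta\ge\tfrac13,\qquad\delta^2\le\tfrac19,\qquad\kappa+\delta^2=\tau^2-\delta(\tau-2\delta)\le\tau^2.$$

By Cauchy–Schwarz,

$$J\le\frac\pi{\sqrt8}\sqrt{\kappa+\delta^2}-\sqrt\kappa\le\Big(\frac\pi{\sqrt8}-1\Big)\tau+\Big(\frac23-\frac1{\sqrt3}\Big)\le0.111\tau+0.09 .$$

For $\tau\ge2/3$ this gives $\sqrt\tau J\le0.222\tau$, and also $1\le1.5\tau$. The left side of (6) is thus at most $1.722\tau<\sqrt3\,\tau$, and Lemma 5 applies.

If $\tau=1$, write

$$\varphi=\Big(\arg F-\frac{n-1}2\theta\Big)-(\arg V-\omega\theta).$$

By (8) and Lemma 3, the total variation of the first term, divided by $n$, tends to $2\pi/\sqrt{12}<\pi$ in probability. By (8), the total variation of the second has mean at most $2\pi s/\sqrt{12}=o(n)$. Lemma 2 applies. ∎

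*Theorem III.3(i).* If $p>2\tau$, then $W\le-t$ w.h.p. by Lemma 5, and Lemma 1 gives recovery.

Next let $c_1=\min\{1/2,(c_6/10)^2\}$, where $c_6$ is the constant of Lemma 4 for $A=6$. Suppose that $p\le c_1\delta^2$. As in Appendix D, the norm hypotheses of Lemma 4 hold w.h.p. with $A=6$ and

$$\eta=\frac\varepsilon5\sqrt{t/s}\to\frac15\sqrt{\frac p{1-p}}<c_6\delta.$$

Hence, w.h.p.,

$$N\ge(1-o(1))\,c_6\delta\sqrt p\,n/5\ge(2-o(1))\,pn.$$

Since $2|W|/n\to p$, Lemma 1 gives recovery.

Finally, set $c_0=c_1^3/64$. If $\Lambda\le c_0$ and $p>c_1\delta^2$, then $c_1\tau^2<c_0$, so $\tau<c_1/8\le1/16$. It follows that $p>c_1/4>2\tau$, which is the first case. ∎

*Theorem III.3(ii).* Subadditivity of the square root gives $J\le\delta$. Put $r=\delta/\tau$, so that $5r^2\le p<1$. Condition (6) then follows from

$$\sqrt{3+r^2-2p(1-r^2)}<\sqrt3-r\sqrt p .$$

The right side is positive. After squaring, the inequality reads $2p-2\sqrt3\,r\sqrt p-(1+p)r^2>0$. This expression is at least $p\,(2-2\sqrt{3/5}-2/5)>0$. ∎

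*Corollary III.4.* The number of magnitudes is $2n+2s$. If $\varepsilon^2\le c_0\delta^3$, then $p\le\varepsilon^2/\delta\le c_0\delta^2$, so $\Lambda\le c_0$. If $\varepsilon^2\ge9\delta^3$ and $\delta\le1/10$, then $\Lambda\ge9\tau^3/(1+9\delta^2)>5$. ∎

### G. The Measurements Determine the Signal

For completeness, we verify for blocking pairs the generic uniqueness asserted in [1, Theorem II.1].

For almost every $\mathbf x$, the zeros $a_l$ of $F$ and $b_l$ of $z^{-t}V$ are simple and nonzero, and are locally holomorphic in $\mathbf x$. Any other signal with the same data arises by reflecting in the unit circle a subset $\mathcal S$ of the $a_l$ and a subset $\mathcal T$ of the $b_l$. Its two polynomials have the same leading coefficient, so

$$\Big|\prod_{l\in\mathcal S}a_l\Big/\prod_{l\in\mathcal T}b_l\Big|=1.$$

Suppose this holds on a set of positive measure. By real analyticity it then holds on an open set, where the holomorphic ratio must be constant. The $b_l$ do not depend on $x_0$, so differentiating in $x_0$ gives

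$$\sum_{l\in\mathcal S}\frac1{a_lF'(a_l)}=0.$$

This is an identity between rational functions of the zeros of $F$. Its left side has a pole along $a_l=0$ for every $l\in\mathcal S$. Hence $\mathcal S$ is empty, and the two signals agree up to a global phase. ∎
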